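# The Singular Values of Wasserstein Robust Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative optimization, ordinary retraining is $q$-Lipschitz with $q=\epsilon\beta/\gamma$, the sensitivity of the distribution map times a condition number of the loss. Jia, Wang, Dong and Hanasusanto proposed retraining against the worst distribution in a Wasserstein ball. We ask in how many directions this robust update can be more sensitive than the ordinary one, and by how much. We give an exact answer for convex-concave losses, reference maps that are Lipschitz in the 2-Wasserstein distance, and balls of any order $p$. Up to closure, the possible Jacobians of the update are the matrices whose singular values satisfy
$$\sum_{i\ge2}(\sigma_i^2-q^2)_+\le q^2\,\frac{(p-2)^2}{4(p-1)}.$$
The largest singular value is unconstrained. All the others share one budget, which does not depend on the dimensions or on the radius. This yields sharp thresholds for the dimension of the set of robust performatively stable points. It also moves the known computational phase transition from $q=1$ to $q=2\sqrt{p-1}/p$. Below this value, polylogarithmically many deployments find a $\delta$-stable point. Above it, deterministic algorithms need $\Omega(1/\delta)$ deployments. For $p=1$ and $p=\infty$, the problem is hard at every positive sensitivity.

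## 1 Introduction

Many decisions alter the data on which they are later judged. A price changes demand, and a lending rule changes the applications that a bank receives. The usual response is to retrain: deploy a decision, observe the new distribution, and optimize again. If the loss is $\gamma$-strongly convex and $\beta$-smooth, and the distribution is $\epsilon$-sensitive to the decision, this update is Lipschitz with constant $q=\epsilon\beta/\gamma$ [9]. For $q<1$ it converges to a unique *performatively stable* point.

The observed distribution is usually only an approximation. Jia et al. [7] therefore introduced *repeated robust risk minimization*, which retrains against the worst distribution in a Wasserstein ball around a reference distribution. In one of their models, robustness is equivalent to Tikhonov regularization and improves the contraction factor. For convex-concave losses (their Model 3), they prove contraction after adding a penalty $\tau\lambda^2$ on the dual variable. That bound diverges as $\tau\downarrow0$, so it leaves the exact robust update undescribed.

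This paper asks **which linear maps can occur as the derivative of the exact robust update**. A single Lipschitz constant cannot answer this, because the adversary amplifies movements of the reference distribution in two ways. First, the price of its transport budget can change. This effect is unbounded, but it acts through one scalar. Second, for balls of order $p\ne2$, each scenario can amplify one direction even at a fixed price. This effect is bounded, but different scenarios can amplify different directions. We show that these are the only two effects and determine their combined strength. Our contributions are as follows.

1. **Characterization of the Jacobians.** For every order $p\in[1,\infty]$ and every decision dimension, we determine the closure of the set of possible Jacobians (Theorem 1). The upper bound allows arbitrary reference distributions and needs no differentiability of the loss in the data.
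2. **Dimension of the Stable Set.** Robust stable points need not be unique for any $q>0$. We find the thresholds $q_1\le q_2\le\cdots$ at which they can fill a manifold of dimension $2,3,\ldots$ (Theorem 2).
3. **A Sharp Computational Threshold.** A $\delta$-stable point can be found with polylogarithmically many deployments if $q<q_1=2\sqrt{p-1}/p$. If $q>q_k$, deterministic algorithms need $\Omega(\delta^{-k})$ deployments (Theorem 3).

### 1.1 Related Work

**Performative Prediction:** The contraction argument is due to Perdomo et al. [9]. Anagnostides et al. [1] located a computational phase transition at $q=1$ for the non-robust problem, and Farina and Perdomo [5] gave deployment-efficient algorithms up to and including $q=1$. Our lower bound borrows the damping reduction of [1] and relies on query bounds for Brouwer fixed points [4, 6]. The new step is to realize such instances with $q<1$.

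**Distributionally Robust Optimization:** We use the strong duality theorem of [3]. Sinha et al. [10] proved smoothness of the robust loss at a fixed transport price. Bartl et al. [2] differentiated robust optimizers with respect to the radius. We keep the radius fixed and move the center.

**Variational Analysis:** The constant $2\sqrt{p-1}/p$ equals $2\sqrt\kappa/(1+\kappa)$, where $\kappa$ is the condition number of the Hessian of $\|u\|^p$. The same function of a condition number appears in Wachsmuth's uniqueness theorem for quasi-variational inequalities with moving sets [11]. The Lipschitz estimate in Lemma A.2 is of the same kind. Hölder estimates for proximal maps of order $p$ appear in [8].

The two closest works are [7] and Wang et al. [12]. The latter replaces the Wasserstein constraint by a prescribed penalty, which may depend on the decision. For convex-concave losses, both give sufficient conditions under which a modified update of order 2 contracts. Our results concern the unmodified update, cover all orders, and come with matching constructions.

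### 1.2 Notation and Terminology

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values. The restriction of $A$ to a subspace $W$ is $A|_W$. The projection onto a closed convex set $\Theta$ is $\Pi_\Theta$, and $x_+=\max\{x,0\}$. The type-$p$ Wasserstein distance with Euclidean ground metric is $\mathsf W_p$.

## 2 Preliminaries

Let $\Theta\subset\mathbb R^d$ and $\mathcal Z\subset\mathbb R^m$ be nonempty, compact and convex. A decision $\eta\in\Theta$ induces a reference distribution $\mathbb P(\eta)$ on $\mathcal Z$. We make two assumptions.

**(A1)** The loss $\ell(z,\theta)$ and its gradient $\nabla_\theta\ell$ are continuous. The loss is concave in $z$ and $\gamma$-strongly convex in $\theta$, and $\nabla_\theta\ell$ is $\beta$-Lipschitz in $z$.

**(A2)** $\mathsf W_2(\mathbb P(\eta),\mathbb P(\eta'))\le\epsilon\|\eta-\eta'\|$ for all $\eta,\eta'$.

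Assumption (A1) is the setting of Model 3 in [7]. That paper measures sensitivity in $\mathsf W_1$, which is a weaker requirement than (A2). The two agree when decisions translate the distribution. All our constructions satisfy both, and we indicate which upper bounds need only $\mathsf W_1$.

An *instance of ratio $q$* consists of these data, with $\epsilon\beta/\gamma=q$, and a radius $\rho>0$.

**Definition 1 (Robust retraining map).** For an order $p\in[1,\infty]$, let
$$\mathbb J_\eta(\theta)=\sup_{\mathbb Q:\ \mathsf W_p(\mathbb Q,\mathbb P(\eta))\le\rho}\mathbb E_{\mathbb Q}[\ell(z,\theta)],\qquad G(\eta)=\arg\min_{\theta\in\Theta}\mathbb J_\eta(\theta),$$
where $\mathbb Q$ ranges over distributions on $\mathcal Z$. Repeated robust risk minimization is the iteration $\theta_{t+1}=G(\theta_t)$.

**Definition 2 (Robust performative stability).** A decision $\theta$ is *stable* if $G(\theta)=\theta$, and *$\delta$-stable* if $\|G(\theta)-\theta\|\le\delta$.

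**Definition 3 (Constants of the order).** For $1<p<\infty$ and integers $k\ge1$, let
$$\chi_p=\frac{|p-2|}{2\sqrt{p-1}},\qquad \Lambda_p=\sqrt{1+\chi_p^2}=\frac{p}{2\sqrt{p-1}},\qquad q_k=\Big(1+\frac{\chi_p^2}{k}\Big)^{-1/2}.$$
For $p\in\{1,\infty\}$, set $\chi_p=\infty$ and $q_k=0$.

## 3 The Exact Robust Retraining Map

### 3.1 The Possible Jacobians

For $q>0$, let $\mathcal A_p(q)$ be the set of matrices $A\in\mathbb R^{d\times d}$ such that
$$\sum_{i\ge2}\big(\sigma_i(A)^2-q^2\big)_+\le q^2\chi_p^2.\tag{1}$$

**Theorem 1.** *Let $p\in[1,\infty]$, $d\ge1$ and $q>0$.*

*(a) In every instance of ratio $q$, if $G$ is differentiable at an interior point $\eta$ of $\Theta$, then $DG(\eta)\in\mathcal A_p(q)$.*

*(b) If $A\in\mathcal A_p(q')$ for some $0<q'<q$, then $A$ is the Jacobian of $G$ at a stable point of some instance of ratio $q$.*

*Consequently, $\mathcal A_p(q)$ is the closure of the set of all Jacobians of instances of ratio $q$.*

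Without robustness, the corresponding condition is $\sigma_1\le q$. For $p=2$ it becomes $\sigma_2\le q$, so robustness frees exactly one direction. For $1<p<\infty$ we obtain the sharp bounds
$$\sigma_{k+1}(DG)\le q\sqrt{1+\chi_p^2/k}\qquad(k\ge1).$$
For $p\in\{1,\infty\}$, every matrix occurs at every positive sensitivity.

Part (b) follows from a nonlinear statement, which also supplies our other lower bounds.

**Proposition 1.** *Let $0<q'<q$ and $A\in\mathcal A_p(q')$. There exist $R_0,\omega\in(0,1]$, a radius $\rho$, a box $\mathcal Z\subset\mathbb R^{d+1}$, and a loss satisfying (A1) with $\gamma=\beta=1$, such that the following holds.*

*Let $\Theta$ be a compact convex subset of $\{\|\theta\|\le R_0\}$. Let $g:\Theta\to\mathbb R^d$ satisfy $\|g\|\le1$, and suppose that $\eta\mapsto g(\eta)-A\eta$ is $\omega$-Lipschitz. Then some reference map satisfying (A2) with $\epsilon=q$ has $G=\Pi_\Theta\circ g$. It uses at most $2d-1$ scenarios with constant weights, and $\mathbb P(\eta)$ depends on $g$ only through $g(\eta)$.*

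### 3.2 Dimension of the Stable Set

**Theorem 2.** *Let $p\in[1,\infty]$ and $k\ge1$.*

*(a) If $q<q_k$, the set of stable points contains no $(k+1)$-dimensional $C^1$ submanifold. For $k=1$, sensitivity in $\mathsf W_1$ suffices.*

*(b) If $q>q_k$, the stable set of some instance of ratio $q$ is a $(k+1)$-dimensional ball. For every $q>0$, the stable set can be an interval.*

For $1<p<\infty$ and $q<1$, the largest possible dimension of a manifold of stable points is therefore
$$1+\left\lfloor\frac{(p-2)^2}{4(p-1)}\cdot\frac{q^2}{1-q^2}\right\rfloor,$$
except that it may be one less when $q$ equals one of the $q_k$. The bound does not involve $d$, $m$, $\rho$ or the number of scenarios.

### 3.3 Deployment Complexity

An algorithm knows everything except the reference map. Deploying $\eta$ reveals $\mathbb P(\eta)$, and computation between deployments is free.

**Theorem 3.** *Let $p\in[1,\infty]$.*

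*(a) If $q<q_1$, a deterministic algorithm finds a $\delta$-stable point with $O(\log^2(1/\delta))$ deployments. Sensitivity in $\mathsf W_1$ suffices. The constant depends only on $p,\rho,\epsilon,\beta,\gamma$, the range of $\ell$, and the diameters of $\Theta$ and $\mathcal Z$.*

*(b) If $q>q_k$, there are fixed $\Theta\subset\mathbb R^{k+1}$, $\mathcal Z$, $\ell$ and $\rho$ for which every deterministic algorithm needs $\Omega(\delta^{-k})$ deployments to find a $\delta$-stable point, in the worst case over reference maps of ratio $q$.*

The polylogarithmic regime thus ends at $q_1=2\sqrt{p-1}/p$, under either notion of sensitivity. For every $p\ne2$, there are instances on which ordinary retraining converges linearly while robust stability requires polynomially many deployments. For $p\in\{1,\infty\}$, the lower bound is $\Omega(\delta^{-(d-1)})$ in every fixed dimension $d\ge2$ and for every $q>0$.

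## 4 Examples

### 4.1 A Single Scenario

The free direction is visible with one scenario. Let $0<s\le1/6$, $\Theta=[-s,s]$, $\mathcal Z=[-2,2]\times[-1,0]$, $\rho=1$, and
$$\ell((y,\zeta),\theta)=\tfrac12\theta^2-\theta(y-2s)+y+2\zeta/s.$$
Let $\mathbb P(\eta)$ be the point mass at $(0,-\sqrt{1-t^2})$, where $t=2s\pm\eta\in[s,3s]$. This map is $4s$-sensitive, so $q=4s$ can be arbitrarily small.

The loss is affine in $z$. For every $p$, the adversary therefore maximizes it over the part of $\mathcal Z$ within distance 1 of the scenario. Since $2/s\ge(1-\theta)\sqrt{1-t^2}/t$, the maximizer is the corner $(t,0)$ for every $\theta$. Hence $G(\eta)=t-2s=\pm\eta$. With the plus sign, every decision is stable. With the minus sign, every nonzero decision lies on a cycle of length two.

### 4.2 Values of the Thresholds

The thresholds are unchanged when $p$ is replaced by its conjugate exponent.

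| Order $p$ | $q_1$ | $q_2$ | $q_3$ |
|---|---|---|---|
| $2$ | 1 | 1 | 1 |
| $4$ or $4/3$ | 0.866 | 0.926 | 0.949 |
| $10$ or $10/9$ | 0.600 | 0.728 | 0.792 |
| $\infty$ or $1$ | 0 | 0 | 0 |

## 5 Concluding Remarks

We have characterized the Jacobians of exact Wasserstein robust retraining for convex-concave losses. The order of the ball determines how large the stable set can be and when a stable point is cheap to find. Only $p=2$ preserves the non-robust computational threshold.

We do not settle the boundary cases $q=q_k$. We do not know whether (1) holds in full under $\mathsf W_1$-sensitivity alone. We also do not claim that the exponent $k$ in Theorem 3(b) is optimal.

**Broader impacts.** The order of a Wasserstein ball is often chosen for statistical or modeling reasons. Our results show that it also affects retraining. They are worst-case statements, and the constant in Theorem 3(b) may be small.

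## References

[1] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[2] D. Bartl, S. Drapeau, J. Obłój, and J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. arXiv:2006.12022, 2020.

[3] J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44(2):565–600, 2019.

[4] X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *Journal of the ACM*, 55(3), 2008.

[5] G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.

[6] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4):379–416, 1989.

[7] Z. Jia, Y. Wang, R. Dong, and G. A. Hanasusanto. Distributionally robust performative optimization. *NeurIPS*, 2025. arXiv:2407.01344.

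[8] A. Kabgani and M. Ahookhosh. Moreau envelope and proximal-point methods under the lens of high-order regularization. arXiv:2503.04577, 2025.

[9] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

[10] A. Sinha, H. Namkoong, R. Volpi, and J. Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571, 2017.

[11] G. Wachsmuth. Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control. arXiv:1909.02934, 2019.

[12] S. Wang, Z. Wang, and K. H. Johansson. Wasserstein robust performative prediction via Lagrangian relaxation. arXiv:2602.06730, 2026.

# Technical Appendices

## A Auxiliary Lemmas

In this appendix and in Section B.1, we assume $1<p<\infty$ and write $\chi=\chi_p$ and $\Lambda=\Lambda_p$. The parameter $\eta$ of the reference map may range over a subset of any $\mathbb R^n$, while $G$ still takes values in $\Theta$. This lets us restrict and reparametrize the reference map.

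For a *price* $\lambda\ge0$, define
$$L_\eta(\theta,\lambda)=\lambda\rho^p+\mathbb E_{x\sim\mathbb P(\eta)}\Big[\max_{z\in\mathcal Z}\ \ell(z,\theta)-\lambda\|z-x\|^p\Big].$$
The duality theorem of [3] states that $\mathbb J_\eta(\theta)=\inf_{\lambda\ge0}L_\eta(\theta,\lambda)$. Let $G_\lambda(\eta)$ and $V_\eta(\lambda)$ be the minimizer and the minimum of $L_\eta(\cdot,\lambda)$ over $\Theta$. Put
$$I(\eta)=\arg\min_{\lambda\ge0}V_\eta(\lambda),\qquad \bar\lambda=(\max\ell-\min\ell)/\rho^p,\qquad D_{\mathcal Z}=\operatorname{diam}\mathcal Z.$$

**Lemma A.1 (Optimal prices).** *The function $V_\eta(\lambda)$ is convex in $\lambda$, and jointly Lipschitz for $\lambda\in[0,\bar\lambda]$. Each $I(\eta)$ is a nonempty closed subinterval of $[0,\bar\lambda]$, and $I$ has a closed graph. Moreover,*
$$\tfrac\gamma2\|G_\lambda(\eta)-G(\eta)\|^2\le V_\eta(\lambda)-\min V_\eta,\tag{2}$$
$$\gamma\|G_\lambda(\eta)-G_{\lambda'}(\eta)\|^2\le2D_{\mathcal Z}^p|\lambda-\lambda'|.\tag{3}$$

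*Proof.* The function $L_\eta(\theta,\lambda)-\frac\gamma2\|\theta\|^2$ is jointly convex, so $V_\eta$ is convex. The inner maximum is $D_{\mathcal Z}^p$-Lipschitz in $\lambda$ and $p\lambda D_{\mathcal Z}^{p-1}$-Lipschitz in $x\in\mathcal Z$. This gives the Lipschitz claim, using only $\mathsf W_1$-sensitivity. For $\lambda>\bar\lambda$ we have $L_\eta(\theta,\lambda)>\max\ell\ge L_\eta(\theta,0)$. The claims about $I$ follow.

By duality, $L_\eta$ is minimized at $(G(\eta),\lambda^*)$ for every $\lambda^*\in I(\eta)$. Joint convexity of $L_\eta-\frac\gamma2\|\theta\|^2$ then gives (2). For (3), add the quadratic growth inequalities of $L_\eta(\cdot,\lambda)$ and $L_\eta(\cdot,\lambda')$ at their minimizers, and use the Lipschitz bound in $\lambda$. ∎

**Lemma A.2 (Response of one scenario).** *Fix $\theta$ and $\lambda>0$. For $x\in\mathbb R^m$, let $z(x)$ be the unique maximizer of $\ell(z,\theta)-\lambda\|z-x\|^p$ over $\mathcal Z$. Then $z(\cdot)$ is $\Lambda$-Lipschitz, and $\sigma_2(Dz(x))\le1$ wherever it is differentiable.*

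*Proof.* Let $c(u)=\|u\|^p$. For two points $x,x'$, put $u=z(x)-x$ and $u'=z(x')-x'$, and let $\Delta$ denote differences. Optimality gives
$$\ell(z(x'),\theta)-\ell(z(x),\theta)\le\lambda\langle\nabla c(u),\Delta z\rangle.$$
Adding the symmetric inequality yields
$$\langle\Delta z,\nabla c(u')-\nabla c(u)\rangle\le0.\tag{4}$$

For the Lipschitz bound, we may assume that $\Delta u$ and $\Delta z$ are nonzero. We have $\nabla c(u')-\nabla c(u)=H\Delta u$, where
$$H=\int_0^1\nabla^2c(u+t\Delta u)\,dt,\qquad \nabla^2c(u)=p\|u\|^{p-2}\Big(\mathbb I+(p-2)\frac{uu^\top}{\|u\|^2}\Big).$$
The integral converges because $p>1$. The matrix $H$ is positive definite, with condition number at most $\kappa=\max\{p-1,1/(p-1)\}$. Kantorovich's inequality states that
$$\langle v,Hv\rangle\ge\frac{2\sqrt\kappa}{1+\kappa}\|v\|\|Hv\|=\Lambda^{-1}\|v\|\|Hv\|.$$
Thus the angle between $\Delta u$ and $H\Delta u$ is at most $\alpha=\arccos(1/\Lambda)$. By (4), the angle between $\Delta z$ and $\Delta u$ is at least $\pi/2-\alpha$. Hence
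$$\|\Delta x\|^2=\|\Delta z-\Delta u\|^2\ge\|\Delta z\|^2-2\sin\alpha\,\|\Delta z\|\|\Delta u\|+\|\Delta u\|^2\ge\cos^2\alpha\,\|\Delta z\|^2.$$

Now let $M=Dz(x)$. If $u\ne0$, passing to the limit in (4) gives $\langle Mv,\nabla^2c(u)(Mv-v)\rangle\le0$ for all $v$. The subspace $\{v:u^\top Mv=0\}$ has codimension at most one, and on it this inequality reads $\|Mv\|^2\le\langle Mv,v\rangle$. So $\sigma_2(M)\le1$. If $u=0$, then (4) gives $\langle\Delta z,\Delta z-\Delta x\rangle\le0$, so even $\sigma_1(M)\le1$. ∎

**Lemma A.3 (Retraining at a fixed price).** *For every $\lambda\ge0$, the map $G_\lambda$ is $q\Lambda$-Lipschitz. This needs only $\mathsf W_1$-sensitivity. Under (A2), at every interior point of differentiability and for every $k$-dimensional subspace $W$,*
$$\|DG_\lambda|_W\|_F^2\le q^2(k+\chi^2).$$

*Proof.* The map $G_0$ is constant, so let $\lambda>0$. Fix $\eta_0$, let $\theta_0=G_\lambda(\eta_0)$, and let $z(\cdot)$ be the response of Lemma A.2 at $\theta_0$. Define
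$$\Phi(x)=\nabla_\theta\ell(z(x),\theta_0),\qquad T(\eta)=\mathbb E_{\mathbb P(\eta)}[\Phi].$$
By Danskin's theorem, $T(\eta)=\nabla_\theta L_\eta(\theta_0,\lambda)$. As in [9], strong convexity and the optimality conditions at $G_\lambda(\eta)$ and $\theta_0$ give
$$\gamma\|G_\lambda(\eta)-\theta_0\|^2\le\langle G_\lambda(\eta)-\theta_0,\ T(\eta_0)-T(\eta)\rangle.\tag{5}$$
Since $\Phi$ is $\beta\Lambda$-Lipschitz, $T$ is $\epsilon\beta\Lambda$-Lipschitz. This proves the first claim.

Let $M=DG_\lambda(\eta_0)|_W$, and let $\Pi$ be the orthogonal projection onto its range, which has dimension at most $k$. Almost everywhere, $\|D\Phi\,v\|\le\beta\|Dz\,v\|$ for all $v$. Lemma A.2 therefore gives
$$\|\Pi D\Phi\|_F^2\le\beta^2\sum_{i\le k}\sigma_i(Dz)^2\le\beta^2(k+\chi^2)=:C^2.$$

For small $h>0$, let $\Psi$ be a mollification of $\Pi\Phi$ at scale $h^2$. Then $\|D\Psi\|_F\le C$ everywhere, $\Psi$ has bounded second derivatives, and $\Psi-\Pi\Phi=O(h^2)$ uniformly. Put $S(\eta)=\mathbb E_{\mathbb P(\eta)}[\Psi]$. For fixed $h$, Taylor expansion along a $\mathsf W_2$-optimal coupling gives, for each coordinate $i$,
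$$|S_i(\eta')-S_i(\eta)|\le\epsilon\|\eta'-\eta\|\big(\mathbb E_{\mathbb P(\eta)}\|\nabla\Psi_i\|^2\big)^{1/2}+O(\|\eta'-\eta\|^2).$$
The restriction of $S$ to $\eta_0+W$ is Lipschitz. The last display bounds the gradient of each of its coordinates. Summing the squares gives $\|DS|_W\|_F\le\epsilon C$ almost everywhere on that affine subspace.

Take $\eta=\eta_0+hv$ in (5), with $v$ a unit vector in $W$. Uniformly in $v$,
$$\gamma\|Mv\|^2\le h^{-1}\langle Mv,\ S(\eta_0)-S(\eta_0+hv)\rangle+o(1).$$
Average over the unit sphere of $W$. The left side becomes $\gamma\|M\|_F^2/k$. By the divergence theorem, the first term on the right becomes $-1/k$ times the average of $\operatorname{tr}(M^\top DS|_W)$ over the ball of radius $h$. It is therefore at most $\|M\|_F\,\epsilon C/k$. Letting $h\to0$ gives $\|M\|_F\le\epsilon C/\gamma$. ∎

We will pass from $G_\lambda$ to $G$ without differentiating the optimal price. The following lemma makes this possible. Its proof adapts the barrier argument of Hopf's maximum principle.

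**Lemma A.4 (Non-separation).** *Let $B\subset\mathbb R^n$ be an open ball, $n\ge2$, and let $F:B\to\mathbb R^n$ be $L$-Lipschitz. Suppose that for some $c_0>0$, almost everywhere,*
$$\operatorname{tr}DF-\nu^\top DF\,\nu\ge c_0\quad\text{for all unit vectors }\nu.\tag{6}$$
*Then $\{F\ne0\}$ is connected and has full measure in $B$.*

*Proof.* A Lipschitz map has zero derivative almost everywhere on its zero set. By (6), that set is null.

Let $O$ be a component of $\{F\ne0\}$. Since $F$ vanishes on $B\cap\partial O$, the map $F\mathbf 1_O$ is Lipschitz, with derivative $\mathbf 1_ODF$ almost everywhere. For every $\psi\in C_c^2(B)$,
$$\int_O\big(\operatorname{tr}DF\cdot\operatorname{tr}\nabla^2\psi-\operatorname{tr}(DF\,\nabla^2\psi)\big)=0.\tag{7}$$
Indeed, for smooth $\psi$, both terms integrate by parts to $-\int_O\langle F,\nabla\operatorname{tr}\nabla^2\psi\rangle$. The general case follows by density.

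Let $x\in B\setminus\overline O$ and $0<R<\operatorname{dist}(x,\partial B)$. Choose $r_0\in(0,R)$ such that $B(x,r_0)$ misses $O$. Let $r$ be the distance from $x$ and $\nu$ the radial direction. For $N\ge3$, take $\psi=\varphi(r)=(R-r)_+^N$ when $r\ge r_0/2$, extended smoothly inside. On $O\cap B(x,R)$, the integrand in (7) is
$$\varphi''\big(\operatorname{tr}DF-\nu^\top DF\nu\big)+\frac{\varphi'}r\big((n-2)\operatorname{tr}DF+\nu^\top DF\nu\big)\ge|\varphi'|\Big(\frac{c_0(N-1)}R-\frac{n^2L}{r_0}\Big).$$
This is positive for large $N$. Hence the open set $O\cap B(x,R)$ is empty.

Thus $B\setminus\overline O$ contains $B(x,\operatorname{dist}(x,\partial B))$ whenever it contains $x$. It is therefore both open and closed in $B$. It is not all of $B$, so it is empty. Hence $O$ is dense and is the only component. ∎

## B Deferred Proofs Related to the Jacobians

### B.1 Proof of Theorem 1(a)

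For $p\in\{1,\infty\}$ there is nothing to prove. Let $1<p<\infty$, and let $G$ be differentiable at an interior point with derivative $A$. We may take this point to be $0$. We show that for every $k\ge1$,
$$\sum_{i=2}^{k+1}\sigma_i(A)^2\le q^2(k+\chi^2).\tag{8}$$
Taking $k$ to be the number of indices $i\ge2$ with $\sigma_i>q$ then gives (1). It suffices to prove (8) when $\sigma_{k+1}>0$.

Write the two sides of (8) as $s^2$ and $C^2$, and suppose that $s>C$. Restrict the reference map to the span of the first $k+1$ right singular vectors of $A$, and let $B$ be the open unit ball of this space. Every hyperplane $W=\nu^\perp$ in it satisfies
$$\|A|_W\|_F^2=\sum_{i\le k+1}\sigma_i^2-\|A\nu\|^2\ge s^2.$$

*A median price.* For small $h>0$, let $\lambda_h$ be a median of $v\mapsto\min I(hv)$ under the uniform distribution on $B$. Define
$$O_h^-=\{v\in B:\max I(hv)<\lambda_h\},\qquad O_h^+=\{v\in B:\min I(hv)>\lambda_h\}.$$
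By Lemma A.1, these sets are open and disjoint. Each has at most half the volume of $B$. Since $B$ is connected, the remainder $\Sigma_h=B\setminus(O_h^-\cup O_h^+)$ is nonempty. For $v\in\Sigma_h$ we have $\lambda_h\in I(hv)$, so $G_{\lambda_h}(hv)=G(hv)$ by (2).

*Rescaling.* With $A$ restricted to the same space, set
$$F_h(v)=A^\top\Big(Av-\frac{G_{\lambda_h}(hv)-G(0)}h\Big).$$
By Lemma A.3, the maps $F_h$ are uniformly Lipschitz. Differentiability of $G$ at $0$ gives $\sup_{\Sigma_h}\|F_h\|\to0$. The maps are therefore uniformly bounded, and along a sequence $h\to0$ they converge uniformly to a Lipschitz map $F$.

Lemma A.3 also gives, almost everywhere and for every $W=\nu^\perp$,
$$\operatorname{tr}DF_h-\nu^\top DF_h\nu=\|A|_W\|_F^2-\langle A|_W,DG_{\lambda_h}|_W\rangle_F\ge s(s-C)>0.$$
These inequalities are linear in $DF_h$, so they pass to the weak-* limit $DF$.

*Contradiction.* By Lemma A.4, the open set $\{F\ne0\}$ is connected and has full measure. It therefore contains a compact connected set $K$ with more than half the volume of $B$. On $K$, the norm of $F$ is bounded away from zero, so $K\cap\Sigma_h=\emptyset$ for small $h$ in the sequence. Being connected, $K$ lies in $O_h^-$ or in $O_h^+$. This contradicts the volume bounds and proves (8).

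For $k=1$, the argument uses only the Lipschitz bound of Lemma A.3. That case therefore holds under $\mathsf W_1$-sensitivity. ∎

### B.2 Proof of Proposition 1

Write $z=(y,\zeta)\in\mathbb R^d\times\mathbb R$. Scenario $s$ will lie at depth $h_s$ below the face $\zeta=0$ of the support. The adversary will lift it to that face and slide it a distance $t_s$, for a total displacement $r_s=\sqrt{t_s^2+h_s^2}$. We prescribe the slides and solve for the depths.

**Step 1: Weights.** Take a singular value decomposition $A=\sum_i\sigma_ie_if_i^\top$, and put $\eta_i=f_i^\top\eta$. Let $k$ be the number of indices $i\ge2$ with $\sigma_i>q'$. Note that $k=0$ if $p=2$. Set $\chi=\chi_p$ if $1<p<\infty$. Otherwise, let $\chi>0$ be a finite number with $\sum_{i\ge2}(\sigma_i^2-q'^2)_+\le q'^2\chi^2$.

The scenarios are indexed by $s=1$ and by $s=\pm i$ for $2\le i\le k+1$. Their directions are $n_1=e_1$ and $n_{\pm i}=\pm e_i$. If $k=0$, set $w_1=1$. Otherwise, choose $w_1\in(0,1)$ with $q'^2/(1-w_1)<q^2$, and set
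$$\pi_i=(1-w_1)\frac{\sigma_i^2-q'^2}{\sum_{j=2}^{k+1}(\sigma_j^2-q'^2)},\qquad w_{\pm i}=\frac{\pi_i}2,\qquad c_i=\frac{\sigma_i\chi^2}{1+\pi_i\chi^2}.$$
The weights $w_s$ sum to one. The hypothesis on $A$ gives $1+\pi_i\chi^2\ge(1-w_1)\sigma_i^2/q'^2$. Therefore
$$(\sigma_i-\pi_ic_i)^2+\frac{\pi_ic_i^2}{\chi^2}=\frac{\sigma_i^2}{1+\pi_i\chi^2}<q^2.\tag{9}$$

**Step 2: Displacements.** For a large number $N$, define
$$t_1(\eta)=N+\sigma_1\eta_1/w_1,\qquad t_{\pm i}(\eta)=1\pm c_i\eta_i.$$
Given constants $\bar b_s>0$ and a small vector $\xi\in\mathbb R^d$, define $b_s(\xi)>0$ and a unit vector $\nu_s(\xi)$ by $b_s\nu_s=\bar b_sn_s-\xi$.

*Case I: $k=0$ or $p=\infty$.* Set $\bar b_s=1$ and $r_s\equiv\rho=N^2$.

*Case II: $k\ge1$ and $p<\infty$.* Here $p\ne2$. Let $H=\sqrt{p-1}$ if $p>1$, and $H=1/\chi$ if $p=1$. Set
$$\bar r_1=N^2,\qquad\bar r_{\pm i}=\sqrt{1+H^2},\qquad\bar b_s=t_s(0)\,\bar r_s^{\,p-2},\qquad\rho^p=\sum_sw_s\bar r_s^{\,p},$$
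and
$$r_s(\eta,\xi)=\rho\,\frac{(b_s/t_s)^{1/(p-2)}}{\big(\sum_jw_j(b_j/t_j)^{p/(p-2)}\big)^{1/p}}.\tag{10}$$
Then $r_s(0,0)=\bar r_s$.

In both cases, if $p<\infty$, then
$$\sum_sw_sr_s^p=\rho^p\qquad\text{and}\qquad \frac{b_s}{t_sr_s^{p-2}}\ \text{ does not depend on }s.\tag{11}$$
Put $h_s=\sqrt{r_s^2-t_s^2}$ and
$$X_s(\eta,\xi)=\Big(A\eta-\sum_jw_jt_j(\eta)\nu_j(\xi),\ -h_s(\eta,\xi)\Big).$$
The map $X=(X_s)_s$ is smooth near $(0,0)$. We measure it in the norm $(\sum_sw_s\|X_s\|^2)^{1/2}$.

**Step 3: Sensitivity.** We claim that $D_\eta X(0,0)$ has operator norm less than $q$ when $N$ is large. Let a dot denote the derivative at $(0,0)$ along a unit vector $v$ in the variable $\eta$, and put $v_i=f_i^\top v$. We have $\dot h_s=(r_s\dot r_s-t_s\dot t_s)/h_s$.

In Case I, $\dot r_s=0$ and $t_s/h_s\to0$, so every $\dot h_s\to0$ as $N\to\infty$.

In Case II, let $\alpha=w_1\bar r_1^{\,p}/\rho^p=1-O(N^{-2p})$. When we differentiate the denominator of (10), the terms for $+i$ and $-i$ cancel. Hence
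$$\frac{\dot r_s}{r_s}=-\frac1{p-2}\Big(\frac{\dot t_s}{t_s}-\alpha\frac{\dot t_1}{t_1}\Big),\qquad\frac{\dot t_1}{t_1}=O(1/N).$$
This gives $\dot r_1=O(N^{1-2p})$, and so $\dot h_1\to0$. For $s=\pm i$, we have $t_s=1$ and $h_s=H$ at the origin, so
$$\dot h_s\to-\frac{H^2+p-1}{(p-2)H}\,\dot t_s.$$
By the choice of $H$, the coefficient has absolute value $1/\chi$.

In both cases, the first block of $\dot X_s$ equals
$$\sum_{i=2}^{k+1}(\sigma_i-\pi_ic_i)v_ie_i+\sum_{i>k+1}\sigma_iv_ie_i,$$
because the term in $e_1$ cancels. Thus, uniformly in $v$,
$$\sum_sw_s\|\dot X_s\|^2\le\sum_{i=2}^{k+1}\Big[(\sigma_i-\pi_ic_i)^2+\frac{\pi_ic_i^2}{\chi^2}\Big]v_i^2+\sum_{i>k+1}\sigma_i^2v_i^2+o(1).$$
The claim follows from (9) and from $\sigma_i\le q'$ for $i>k+1$.

Fix such an $N$. There are $R_0\in(0,1]$, $q''<q$ and $C<\infty$ such that, on $\{\|\eta\|,\|\xi\|\le R_0\}$, the numbers $t_s,h_s,b_s$ are positive and $X$ is $q''$-Lipschitz in $\eta$ and $C$-Lipschitz in $\xi$. Choose $\omega\in(0,1]$ and $a\ge1$ with
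$$q''+\omega+C(\sigma_1+\omega)/a\le q.\tag{12}$$

**Step 4: The instance.** Given $g$, let $\theta(\eta)=\Pi_\Theta g(\eta)$. This map is $(\sigma_1+\omega)$-Lipschitz. Evaluate all the quantities above at $\xi=\theta(\eta)/a$. For a large constant $T$, define
$$x_s=\big(-Tn_s+g(\eta)-A\eta,\ 0\big)+X_s,\qquad \mathbb P(\eta)=\sum_sw_s\delta_{x_s}.$$
Coupling scenarios with equal indices and using (12) shows that (A2) holds with $\epsilon=q$. Also, $\mathbb P(\eta)$ depends on $g$ only through $g(\eta)$.

Let
$$u_s=(t_s\nu_s,h_s),\qquad z_s=x_s+u_s=(y_s,0),\qquad \mu_s=ab_s/t_s,\qquad \bar y=-T\sum_sw_sn_s.$$
By construction,
$$\|u_s\|=r_s,\qquad\sum_sw_sy_s=\bar y+g(\eta).\tag{13}$$
The vectors $y_s+Tn_s$ are bounded independently of $T$, $\eta$ and $g$, and $n_j^\top n_s\le0$ for $j\ne s$. We can therefore fix $T$ so large that $\min_j\bar b_jn_j^\top y_s$ is always attained at $j=s$.

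Next fix $a'$ at least as large as every possible value of $\mu_sh_s$. Finally, fix a box $\mathcal Z=[-R,R]^d\times[-R,0]$ that contains every possible $x_s$ and $z_s$. Define
$$\ell((y,\zeta),\theta)=\tfrac12\|\theta\|^2-\theta^\top(y-\bar y)+a\min_j\bar b_jn_j^\top y+a'\zeta.$$
This loss satisfies (A1) with $\gamma=\beta=1$. None of the constants depends on $\Theta$ or $g$.

**Step 5: A saddle point.** Fix $\eta$, and let $\theta=\theta(\eta)$ and $\mathbb Q^*=\sum_sw_s\delta_{z_s}$. This distribution lies in the Wasserstein ball, by (11) if $p<\infty$ and because $r_s=\rho$ if $p=\infty$.

We have $a\bar b_sn_s-\theta=\mu_st_s\nu_s$, and $a'\zeta\le\mu_sh_s\zeta$ for $\zeta\le0$. Hence, for all $z\in\mathcal Z$,
$$\ell(z,\theta)-\ell(z_s,\theta)\le\mu_s\langle u_s,z-z_s\rangle\le\mu_sr_s\big(\|z-x_s\|-r_s\big).\tag{14}$$
If $p=\infty$, the right side is nonpositive whenever $\|z-x_s\|\le\rho$. If $p<\infty$, then (11) gives $\mu_s=\mu r_s^{p-2}$ for a common $\mu>0$. By convexity of $r\mapsto r^p$, the right side of (14) is then at most $\frac\mu p(\|z-x_s\|^p-r_s^p)$.

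In either case, integrating (14) against an optimal coupling shows that $\mathbb E_{\mathbb Q}\ell(z,\theta)\le\mathbb E_{\mathbb Q^*}\ell(z,\theta)$ for every $\mathbb Q$ in the ball.

By (13), $\mathbb E_{\mathbb Q^*}\ell(z,\theta')=\frac12\|\theta'-g(\eta)\|^2+\text{const}$, which is minimized over $\Theta$ at $\theta$. So for all $\theta'\in\Theta$,
$$\mathbb J_\eta(\theta')\ge\mathbb E_{\mathbb Q^*}\ell(z,\theta')\ge\mathbb E_{\mathbb Q^*}\ell(z,\theta)=\mathbb J_\eta(\theta).$$
Therefore $G(\eta)=\Pi_\Theta g(\eta)$. ∎

### B.3 Proof of Theorem 1(b)

Apply Proposition 1 with $g(\eta)=A\eta$ and with $\Theta$ a sufficiently small ball around $0$. Then $G(\eta)=A\eta$ near the stable point $0$.

For the closure statement, note that $\mathcal A_p(q)$ is closed. If $A\in\mathcal A_p(q)$, then $tA\in\mathcal A_p(tq)$, so $tA$ is a Jacobian of an instance of ratio $q$ for every $t\in(0,1)$. ∎

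## C Deferred Proofs Related to Stable Points

### C.1 Proof of Theorem 2

(a) The hypothesis forces $1<p<\infty$. Suppose the stable set contains a $(k+1)$-dimensional $C^1$ submanifold. Choose a local parametrization $\phi$ such that $D\phi(0)$ is an isometry. For any $t>0$, the map $\phi$ is $(1+t)$-Lipschitz on a small ball, so $\mathbb P\circ\phi$ has sensitivity $(1+t)\epsilon$ there.

The retraining map of $\mathbb P\circ\phi$ is $G\circ\phi=\phi$. Its derivative at $0$ has $k+1$ singular values equal to one. By (8),
$$k\le(1+t)^2q^2(k+\chi_p^2).$$
Letting $t\to0$ gives $q\ge q_k$, a contradiction. For $k=1$, inequality (8) needs only $\mathsf W_1$-sensitivity.

(b) Choose $q'\in(q_k,q)$. The identity matrix of size $k+1$ belongs to $\mathcal A_p(q')$. Apply Proposition 1 with $g(\eta)=\eta$ on a small ball. Then every decision is stable. For $d=1$, condition (1) is vacuous, so the same argument works for every $q>0$. ∎

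### C.2 Proof of Theorem 3

(a) Here $1<p<\infty$ and $q\Lambda_p<1$. By Lemma A.3, every $G_\lambda$ is a contraction. We bisect on the price. Fix a small tolerance $\alpha>0$.

For a given $\lambda$, iterating $G_\lambda$ for $O(\log(1/\alpha))$ deployments produces a deployed point $\eta_\lambda$ with $\|G_\lambda(\eta_\lambda)-\eta_\lambda\|\le\alpha$. The interval $I(\eta_\lambda)$ is then known. Maintain prices $a<b$ such that
$$\max I(\eta_a)\ge a,\qquad\min I(\eta_b)\le b.$$
These conditions hold for $a=0$ and $b=\bar\lambda$. The midpoint always satisfies at least one of them and replaces the corresponding endpoint. Stop when $b-a\le\alpha$, and output $\eta_a$. This takes $O(\log^2(1/\alpha))$ deployments.

By (3),
$$\|\eta_a-\eta_b\|\le2\alpha+q\Lambda_p\|\eta_a-\eta_b\|+O(\sqrt\alpha),$$
so $\|\eta_a-\eta_b\|=O(\sqrt\alpha)$. By Lemma A.1, the functions $V_{\eta_a}$ and $V_{\eta_b}$ differ by $O(\sqrt\alpha)$ on $[0,\bar\lambda]$.

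The first function is nonincreasing on $[0,a]$, and the second is nondecreasing on $[b,\bar\lambda]$. Both vary by $O(\alpha)$ on $[a,b]$. Hence $V_{\eta_a}(a)-\min V_{\eta_a}=O(\sqrt\alpha)$. Inequality (2) now gives $\|G(\eta_a)-\eta_a\|=O(\alpha^{1/4})$. It suffices to take $\alpha$ to be a small multiple of $\delta^4$.

(b) We use the following lower bound of Chen and Deng [4]. For each fixed $n\ge2$, there is a constant $M$ such that every deterministic algorithm needs $\Omega(\delta^{-(n-1)})$ evaluations to find $x$ with $\|f(x)-x\|\le\delta$, in the worst case over $M$-Lipschitz maps $f:[0,1]^n\to[0,1]^n$.

Let $n=k+1$. Apply Proposition 1 to the identity matrix, with $q'\in(q_k,q)$. Put $s=R_0/\sqrt n$, $\Theta=[0,s]^n$ and $t=\omega/(M+1)$. Given $f$, define
$$g(\eta)=(1-t)\eta+ts\,f(\eta/s).$$
Then $g$ maps $\Theta$ into itself, and $g(\eta)-\eta$ is $\omega$-Lipschitz. We obtain an instance of ratio $q$ with $G=g$, in which $\Theta$, $\mathcal Z$, $\ell$ and $\rho$ do not depend on $f$.

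Each deployment can be simulated by one evaluation of $f$. A $\delta$-stable point $\eta$ satisfies $\|f(\eta/s)-\eta/s\|\le\delta/(ts)$. Hence $\Omega(\delta^{-k})$ deployments are necessary. ∎
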